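# The Price of a Shared Predictor: Tight Regret Bounds for Online Multi-Agent Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative prediction unit (CoPU) forecasts $N$ agents using one shared pairwise predictor and a graph that is learned online. For bounded convex Lipschitz losses, Li et al. state that its average regret is $O(\sqrt{\log N/T})$. We show that no training rule for this architecture has that guarantee, and we determine the best possible one. When the parameter dimension is at least $N\log_2N$, the minimax regret of randomized learners is

$$\Theta\Big(\min\Big\{1,\ \Big(\frac{\log N}{T}\Big)^{1/3},\ N^{1/4}\sqrt{\frac{\log N}{T}}\Big\}\Big).$$

We also give the rate in every dimension and for every number of candidate partners, with no logarithmic gap. The lower bound uses linear predictors and smooth i.i.d. losses. The matching learner is explicit but takes exponential time. In high dimension, we further show that $\Omega(N)$ predictors, with each agent using one, are needed to restore the stated bound, and we prove tight bounds over a wide range of gradient budgets. The results concern the worst case over convex losses, and not the squared loss in particular.

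## I. Introduction

Interacting agents, such as traffic sensors or body joints, are often easier to forecast together than separately. An online forecaster must then learn both how one agent influences another and which agents do so. The CoPU of Li et al. [1] learns the first through a parameter $\theta$ common to all pairs of agents, trained by gradient descent. It learns the second through edge weights, trained by multiplicative updates. After tuning, Theorem 1 of [1] bounds the average regret by $O(\sqrt{\log N/T})$.

That analysis is valid if every pair has its own parameter. With a shared parameter it has a gap: Lemma 1 of [1] treats $\theta_t$ as following the gradient of each pair separately. For example, let two pairs have losses $(1\pm\theta)/2$ on $[-1,1]$. From $\theta=0$ and equal weights, gradient descent on the weighted loss never moves, and the regret is $1/2$.

This example could be blamed on initialization, so we ask what the best training rule can achieve. The answer depends polynomially on $N$, for the following reason. When $m$ agents choose their own partners, they can gain $r=m^{-1/2}$ at exponentially many values of $\theta$. This gain pays for curvature $r$ in the loss. That curvature permits convex noise of variance about $r$ at each of those values, which forces regret of order $\min\{r,\sqrt{rm\log N/T}\}$. We prove that no instance is worse than the hardest of these, up to a constant.

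Let each agent have $K$ candidate partners, let $\theta\in\mathbb R^d$, and put

$$\varepsilon=\sqrt{\frac{\log K}{T}},\qquad M=\min\Big\{N,\ 1+\frac d{\log K}\Big\}.$$

For bounded convex Lipschitz losses, our contributions are the following.

- The minimax regret with one shared predictor is $\Theta(\min\{1,\varepsilon^{2/3},M^{1/4}\varepsilon\})$ (Theorem 1).
- Let $K=N$ and $d\ge N\log_2N$. With $Q$ gradient queries per round, where $\max\{N^5,T\}\le Q\le N^{N/100}$, the minimax regret is $\Theta(\min\{1,\varepsilon^{2/3}\}+\sqrt{\log N/\log Q})$ (Theorem 2).
- For the same $K$ and $d$, let each agent use one of $s$ predictors. The largest ratio of minimax regret to $\varepsilon$, over all horizons, is $\Theta((N/s)^{1/4})$ (Theorem 3).
- Apart from its logarithmic factor, the high-dimensional lower bound holds for the autoregressive predictor of [1] on a data stream, with a suitably designed convex loss (Theorem 4).

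Section II reviews earlier work and Section III states the problem. Section IV constructs hard instances, and Section V gives the matching learner. Section VI proves the three extensions, and Section VII concludes.

## II. Related Works

**Online learning with several tasks.** Gradient descent combined with multiplicative weights gives square-root regret when each expert owns its parameter, as in multi-kernel learning [2]. Simultaneous expert problems without a continuous parameter are studied in [4], [5]. For our problem, standard methods [3] give $O(\sqrt N\varepsilon)$ by running one gradient learner per graph, and $O(\sqrt{(d\log T+\log K)/T})$ by discretizing $\theta$. The standard lower bound is $\Omega(\min\{1,\varepsilon\})$. We know of no sharper earlier bounds, and Theorem 1 improves both sides.

**Mixed discrete and continuous decisions.** Ye et al. [6] prove upper bounds on dynamic regret for such decisions under partial feedback. Van Dessel and Glineur [7] study offline minimization of sums of minima of convex functions, which is the form of our benchmark. Assos et al. [8] prove a conditional computational lower bound for tracking a few points in online convex optimization. These works do not determine the cost of sharing a parameter among agents.

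**Proof techniques.** Placing convex perturbations on a code is an idea of Feldman [9], and hiding one perturbation from an oracle is classical [15]. Carmon, Livni and Yehudayoff [10] split a convex loss into a linear part and a nonnegative Bregman remainder, to which multiplicative concentration applies. We use this split online and at many scales. We also borrow conditioning on random variables from correlation rounding [11], [12], multiscale weights from chaining [13], and the use of a convexity gain to offset fluctuations from aggregation [14].

## III. Problem Formulation

There are $N\ge1$ agents with $K\ge2$ candidate partners each. In [1], $K=N$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$.

In round $t=1,\dots,T$, the learner chooses $\theta_t\in\mathbb B$ and a row-stochastic matrix $\mathbf W_t\in\mathbb R^{N\times K}$, possibly at random. It then observes the loss $\ell_t^{(p,q)}$ of every pair. We use the assumptions of [1], normalized to radius one and gradient bound one.

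**(AS1)** *Each $\ell_t^{(p,q)}$ is convex on $\mathbb B$.*

**(AS2)** *Each $\ell_t^{(p,q)}$ takes values in $[0,1]$ and has a subgradient of norm at most $1$ at every point of $\mathbb B$.*

A *graph* $\sigma\in[K]^N$ assigns one partner to each agent, and we identify it with its zero-one matrix. Define

$$F_t(\theta,\mathbf W)=\frac1N\sum_{p,q}w^{(p,q)}\ell_t^{(p,q)}(\theta),$$

$$\mathrm R_T=\frac1T\Big(\sum_tF_t(\theta_t,\mathbf W_t)-\min_{\theta\in\mathbb B,\ \sigma}\sum_tF_t(\theta,\sigma)\Big).$$

The minimax regret $\mathrm R_T^*$ is the infimum over learners of the supremum over loss sequences of $\mathbb E\,\mathrm R_T$. The guarantee in [1] is stated for each agent, so it implies the same guarantee for the average over agents.

In [1], $\ell_t^{(p,q)}(\theta)=\mathcal L_t^{(p)}(h_\theta^{(p,q)})$ for a prediction $h_\theta^{(p,q)}$ and a convex function $\mathcal L_t^{(p)}$. The regret there charges the learner the *aggregated* loss $\mathcal L_t^{(p)}(\sum_qw^{(p,q)}h_\theta^{(p,q)})$. By Jensen's inequality, our upper bounds cover this version. We check that each lower bound does too.

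Logarithms are natural unless marked. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## IV. Hard Collaborative Instances

### A. Codes and rare noise

We begin with two standard tools.

**Lemma 1.** *For $n\ge1$ and $0<\gamma<1$, there is a set $V\subset\{\pm n^{-1/2}\}^n$ with $|V|\ge\frac12e^{\gamma^2n/2}$ and $|\langle v,v'\rangle|\le\gamma$ for all distinct $v,v'\in V$.*

*Proof.* Choose points greedily. By Hoeffding's inequality, each choice excludes at most a fraction $2e^{-\gamma^2n/2}$ of the cube. ∎

**Lemma 2.** *For an integer $j\ge1$ and $0<r\le1/2$, there are i.i.d. functions $z_t:\{0,1\}^j\to\{0,1\}$ with $\mathbb Ez_t(v)=r$ for every $v$, and*

$$\mathbb E\max_v\frac1T\sum_t\big(r-z_t(v)\big)\ge\frac14\min\Big\{r,\sqrt{\frac{rj}T}\Big\}.$$

*Proof.* With probability $2r$, draw $(i,c)$ uniformly from $[j]\times\{0,1\}$ and put $z_t(v)=\mathbf 1\{v_i=c\}$. Otherwise put $z_t=0$.

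Let $X_{ic}$ count the draws of $(i,c)$. Then $\min_v\sum_tz_t(v)=\sum_i\min\{X_{i0},X_{i1}\}$. The left side therefore equals $\frac j{2T}\mathbb E|Y|$, where $Y=X_{10}-X_{11}$.

The variable $Y$ is a sum of independent symmetric variables in $\{0,\pm1\}$. It has $\mathbb EY^2=\nu:=2rT/j$ and $\mathbb EY^4\le\nu+3\nu^2$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{\nu}{\sqrt{1+3\nu}}\ge\frac12\min\{\nu,\sqrt\nu\},$$

which proves the claim. ∎

### B. Instance design

Let $k=\lfloor\log_2K\rfloor$. Fix an integer $m$ with $32\le m\le\min\{N,d/k\}$, and put $n=mk$ and $r=m^{-1/2}$. Lemma 1 with $\gamma=1/2$ gives a code $V\subset\mathbb R^n\subset\mathbb R^d$ of size $2^j$, where $j=\lceil n/16\rceil$.

**Pair features.** Split the first $n$ coordinates into $m$ blocks of length $k$. Assign $\lfloor N/m\rfloor$ agents to each block. These *active* agents form a fraction $a\ge1/2$ of all agents. The others have zero loss.

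For active $p$, let $u^{(p,1)},\dots,u^{(p,K)}$ list, possibly with repetition, all vectors with entries $\pm k^{-1/2}$ on the block of $p$ and zero elsewhere. By Cauchy–Schwarz,

$$\operatorname*{avg}_{p\text{ active}}\ \max_q\langle u^{(p,q)},\theta\rangle\le r\|\theta\|,\tag{1}$$

with equality at every $v\in V$.

**Convex noise.** Let $b(x)=\frac12(|x|-\frac78)_+^2$. For $z\in[0,1]^V$, define

$$\psi_z(\theta)=\frac r2\|\theta\|^2+\sum_{v\in V}\big(z(v)-r\big)\,b(\langle v,\theta\rangle).$$

The caps $C_v=\{\theta\in\mathbb B:|\langle v,\theta\rangle|\ge7/8\}$ are disjoint, because $\|v\pm v'\|\le\sqrt3<7/4$. The function $\psi_z$ is continuously differentiable and piecewise quadratic. Its Hessian is $rI$ outside the caps and $rI+(z(v)-r)vv^\top$ inside $C_v$, so all eigenvalues lie in $[0,1]$.

Hence $\psi_z$ is convex on $\mathbb B$ and has a $1$-Lipschitz gradient. Its value and gradient vanish at the origin, so $0\le\psi_z\le1/2$ and $\|\nabla\psi_z\|\le1$. Moreover,

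$$\psi_z(v)=\frac r2+\frac{z(v)-r}{128}\qquad(v\in V).\tag{2}$$

**Losses.** For active $p$, set

$$\ell_t^{(p,q)}(\theta)=\tfrac13\big(1-\langle u^{(p,q)},\theta\rangle+\psi_{z_t}(\theta)\big).\tag{3}$$

These losses satisfy AS1 and AS2. They come from the linear predictor $h_\theta^{(p,q)}=(\theta,\langle u^{(p,q)},\theta\rangle)$. The loss is affine in the only coordinate that depends on $q$, so the aggregated and weighted losses coincide.

### C. Regret analysis

**Lemma 3.** *For all $N,K,d,T$, there are smooth i.i.d. losses satisfying AS1 and AS2 on which every learner has $\mathbb E\,\mathrm R_T\gtrsim\min\{1,\varepsilon^{2/3},M^{1/4}\varepsilon\}$.*

*Proof.* Let $m_*=\min\{N,d/k,\varepsilon^{-4/3}\}$.

Suppose first that $m_*\ge32$. Use (3) with $m=\lfloor m_*\rfloor$, identify $V$ with $\{0,1\}^j$, and draw $z_t$ from Lemma 2. Since $z_t$ is independent of the learner's choice, (1) gives

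$$\mathbb E\Big[\frac3aF_t(\theta_t,\mathbf W_t)-1\Big]\ge\mathbb E\Big[\frac r2\|\theta_t\|^2-r\|\theta_t\|\Big]\ge-\frac r2.\tag{4}$$

At $v\in V$, with a graph attaining equality in (1), the same quantity equals $-r/2+(z_t(v)-r)/128$. Lemma 2 therefore yields

$$\mathbb E\,\mathrm R_T\gtrsim\min\big\{r,\sqrt{rj/T}\big\}\gtrsim\min\{m^{-1/2},m^{1/4}\varepsilon\}.$$

Because $m\le\varepsilon^{-4/3}$, the last minimum is $m^{1/4}\varepsilon\asymp\min\{\varepsilon^{2/3},M^{1/4}\varepsilon\}$.

If $m_*<32$, the claimed rate is $O(\min\{1,\varepsilon\})$. Apply Lemma 2 with $r=1/2$ and $j=k$. Label the partners by strings in $\{0,1\}^k$, using every string, and set

$$\ell_t^{(p,q)}(\theta)=\tfrac12+\big(z_t(q)-\tfrac12\big)\langle e_1,\theta\rangle.\tag{5}$$

This is an affine loss of the linear prediction $\langle e_1,\theta\rangle e_q\in\mathbb R^K$, so aggregation again changes nothing. Every play has expected loss $1/2$. Comparing with $\theta=e_1$ and the best partner gives regret $\gtrsim\min\{1,\varepsilon\}$. ∎

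## V. An Optimal Learner with a Shared Predictor

The learner maintains a distribution over graphs and parameters. It samples a graph and plays the mean parameter conditioned on part of the sample. Conditioning on more information fits the parameter better to the graph. Conditioning on less gains from Jensen's inequality, and this gain pays for changes in the distribution. We balance the two effects by choosing the amount of conditioning at random.

### A. Model design

Let $\Omega$ be the product of $[K]^N$ with a finite $(1/T)$-net of $\mathbb B$, and write $\omega=(\sigma,\vartheta)\in\Omega$.

For each $i\ge1$, fix a $2^{-i}$-net of $\mathbb B$ of size at most $(3\cdot2^i)^d$. Let $c_l(\vartheta)$ list the nearest points to $\vartheta$ in the first $l$ nets, with $c_0$ empty. Then $c_l$ takes at most $e^{2dl^2}$ values, and each value confines $\vartheta$ to a ball of radius $2^{-l}$.

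**Levels.** Fix integers $0\le I\le L$. For $0\le i\le L$, put

$$m_i=2^{\min\{i,I\}},\qquad l_i=(i-I)_+,\qquad\delta_i=2^{-l_i},$$

$$r_i=\frac{\delta_i}{\sqrt{m_i}},\qquad h_i=2m_i\log K+2dl_i^2.$$

Let $\xi$ consist of a uniform ordering of the agents and an independent uniform $U\in[1,2)$. Let $S_k$ be the set of the first $\min\{k,N\}$ agents. The integers $k_i=\lfloor m_iU\rfloor$ are nondecreasing, and $k_i$ is uniform on $\{m_i,\dots,2m_i-1\}$.

Let $p$ be an independent uniform agent. For fixed $(\xi,p)$, define functions on $\Omega$ by

$$Y_i=\big(\sigma|_{S_{k_i}},\ c_{l_i}(\vartheta)\big),\qquad Z_i=\big(Y_i,\ \sigma(p)\big).$$

Then $Z_i$ determines $Z_{i-1}$ and takes at most $e^{h_i}$ values. For a distribution $\mu$ on $\Omega$, put

$$y_i=\mathbb E_\mu[\vartheta\mid Y_i],\qquad x_i=\mathbb E_\mu[\vartheta\mid Z_i].$$

Both lie in $\mathbb B$. The point $y_i$ does not depend on $p$, so all agents can share it.

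**Prediction.** With $r_{-1}=1$, set

$$\alpha_i=\sqrt{\frac{h_i}{r_{i-1}T}},\qquad\beta_i=\frac{\sqrt T}{\delta_i}.$$

Let $J\in\{0,\dots,L\}$ have $\Pr(J\ge i)=(1-\alpha_1-\dots-\alpha_i)_+$ for $1\le i\le L$. In round $t$, draw $\omega\sim\mu_t$, $\xi$ and $J$ independently. Play the graph $\sigma$ and the parameter $y_J(\omega)$ computed from $\mu_t$.

### B. Optimization

Write $H$ for Shannon entropy, and define

$$\Psi(\mu)=-\sum_{i=0}^L\mathbb E_{\xi,p}\Big[\frac2{\alpha_i}H_\mu(Z_i)+\beta_i\,\mathbb E_\mu\|\vartheta-x_i\|^2\Big]-\frac{H(\mu)}{\log|\Omega|}.$$

Each conditional variance is a minimum of linear functions of $\mu$, so $\Psi$ is convex. It vanishes at point masses and satisfies

$$-\Psi\le1+\sum_{i=0}^L\Big(\frac{2h_i}{\alpha_i}+\beta_i\delta_i^2\Big).\tag{6}$$

In round $t$, abbreviate $\ell=\ell_t^{(p,\sigma(p))}$ and compute $x_i$ from $\mu_t$. Let $g_i$ be a subgradient of $\ell$ at $x_i$, of norm at most one and chosen by a fixed rule. Thus $g_i$ is a function of $Z_i$. Define the linear function

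$$f_t(\mu')=\mathbb E_{\xi,p}\,\mathbb E_{\omega\sim\mu'}\big[\ell(x_L)+\langle g_L,\vartheta-x_L\rangle\big].$$

By convexity, $f_t(\mu')\le\mathbb E_{\mu'}F_t(\vartheta,\sigma)$. The learner follows the regularized leader:

$$\mu_t=\arg\min_\mu\Phi_t(\mu),\qquad\Phi_t=\Psi+\sum_{t'<t}f_{t'}.$$

The last term of $\Psi$ has infinite slope at the boundary of the simplex, so $\mu_t$ has full support.

We need the Bregman divergence $D$ of $\Psi$. Let $\mu,\mu'$ have full support, with conditional means $x_i,x_i'$. Let $\mathrm{KL}_i$ be the relative entropy of the law of $Z_i$ under $\mu'$ with respect to its law under $\mu$. The tangent at $\mu$ to the conditional variance, evaluated at $\mu'$, is

$$\mathbb E_{\mu'}\|\vartheta-x_i\|^2=\mathbb E_{\mu'}\|\vartheta-x_i'\|^2+\mathbb E_{\mu'}\|x_i'-x_i\|^2.$$

The divergence of negative entropy is relative entropy. Dropping the contribution of the last term of $\Psi$, we obtain

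$$D(\mu',\mu)\ge\sum_{i=0}^L\mathbb E_{\xi,p}\Big[\frac2{\alpha_i}\mathrm{KL}_i+\beta_i\,\mathbb E_{\mu'}\|x_i'-x_i\|^2\Big].\tag{7}$$

### C. Theoretical analysis

We first bound the cost of giving all agents the same parameter.

**Lemma 4.** *For every $\mu$, we have $\mathbb E_{\xi,p}\mathbb E_\mu\|x_i-y_i\|\le r_i$. If $m_i\ge N$, then $x_i=y_i$.*

*Proof.* Let $A_k$ be the mean squared error of $\mathbb E_\mu[\vartheta\mid\sigma|_{S_k},c_{l_i}(\vartheta)]$, averaged over the ordering. The sequence $A_k$ is nonincreasing and lies in $[0,\delta_i^2]$.

Condition on $k_i=k$. If $p\in S_k$, then $x_i=y_i$, which also proves the second claim. Otherwise $p$ is distributed as the next agent in the ordering. Orthogonality of conditional expectations then gives $\mathbb E\|x_i-y_i\|^2\le A_k-A_{k+1}$.

The average over the $m_i$ values of $k$ telescopes to at most $\delta_i^2/m_i$. Cauchy–Schwarz completes the proof. ∎

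Put $\bar r=0$ if $m_L\ge N$, and $\bar r=r_L$ otherwise. The next lemma is the main step.

**Lemma 5.** *Under AS1 and AS2, in every round,*

$$\mathbb EF_t(\theta_t,\mathbf W_t)\le f_t(\mu_{t+1})+D(\mu_{t+1},\mu_t)+\bar r+\sum_{i=0}^L\Big(\alpha_ir_{i-1}+\frac1{\beta_i}\Big).$$

*Proof.* Write $\mu=\mu_t$ and $\mu'=\mu_{t+1}$, and fix $(\xi,p)$. For $1\le i\le L$, let

$$\Delta_i=\ell(x_i)-\ell(x_{i-1})-\langle g_{i-1},x_i-x_{i-1}\rangle.$$

This is a function of $Z_i$ with values in $[0,4]$. With $g_{-1}=0$, summation by parts gives

$$\ell(x_L)+\langle g_L,\vartheta-x_L\rangle=\ell(x_0)+\sum_{i=1}^L\Delta_i+\sum_{i=0}^L\langle g_i-g_{i-1},\vartheta-x_i\rangle.\tag{8}$$

We bound the $\mu'$-expectation of each part from below.

*Linear terms.* The vector $g_i-g_{i-1}$ is a function of $Z_i$ and has norm at most $2$. Hence

$$\mathbb E_{\mu'}\langle g_i-g_{i-1},\vartheta-x_i\rangle=\mathbb E_{\mu'}\langle g_i-g_{i-1},x_i'-x_i\rangle\ge-\beta_i\,\mathbb E_{\mu'}\|x_i'-x_i\|^2-\frac1{\beta_i}.\tag{9}$$

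*Nonnegative terms.* Let $X\in[0,4]$ be a function of $Z_i$, and let $\lambda=\alpha_i/2$. The variational formula for relative entropy gives

$$\lambda\mathbb E_{\mu'}X+\mathrm{KL}_i\ge-\log\mathbb E_\mu e^{-\lambda X}\ge\mathbb E_\mu\big[1-e^{-\lambda X}\big]\ge\lambda(1-2\lambda)\mathbb E_\mu X.$$

The left side is also nonnegative, so

$$\mathbb E_{\mu'}X+\frac2{\alpha_i}\mathrm{KL}_i\ge(1-\alpha_i)_+\,\mathbb E_\mu X.\tag{10}$$

Put $a_i=\mathbb E_\mu\ell(x_i)$. The tower property gives $\mathbb E_\mu\Delta_i=a_i-a_{i-1}\ge0$. Apply (10) to $\ell(x_0)$ and to each $\Delta_i$. Since $a_0\le1$ and $(1-\alpha_i)_+\ge\Pr(J\ge i)$ for $i\ge1$,

$$\begin{aligned}\mathbb E_{\mu'}\Big[\ell(x_0)+\sum_{i=1}^L\Delta_i\Big]+\sum_{i=0}^L\frac2{\alpha_i}\mathrm{KL}_i&\ge a_0-\alpha_0+\sum_{i=1}^L\Pr(J\ge i)(a_i-a_{i-1})\\&=\mathbb E_Ja_J-\alpha_0.\end{aligned}$$

Combine this with (8) and (9), average over $(\xi,p)$, and use (7). The result is

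$$\mathbb E\,\ell(x_J)\le f_t(\mu')+D(\mu',\mu)+\alpha_0+\sum_{i=0}^L\frac1{\beta_i},$$

where $\omega\sim\mu$ on the left.

*Sharing.* The learner's expected loss is $\mathbb E\,\ell(y_J)$. Since $\Pr(J=i-1)\le\alpha_i$ for $1\le i\le L$, Lemma 4 and AS2 give

$$\mathbb E\,\ell(y_J)\le\mathbb E\,\ell(x_J)+\bar r+\sum_{i=1}^L\alpha_ir_{i-1}.$$

The last two inequalities prove the lemma. ∎

We can now determine the minimax regret.

**Theorem 1.** *Under AS1 and AS2, for all $N,d,T\ge1$ and $K\ge2$,*

$$\mathrm R_T^*\asymp\min\Big\{1,\ \Big(\frac{\log K}T\Big)^{1/3},\ M^{1/4}\sqrt{\frac{\log K}T}\Big\}.$$

*Proof.* Lemma 3 is the lower bound. For the upper bound, optimality of the interior point $\mu_t$ gives

$$\Phi_{t+1}(\mu_{t+1})-\Phi_t(\mu_t)=f_t(\mu_{t+1})+D(\mu_{t+1},\mu_t).$$

Sum over $t$, and bound $\Phi_{T+1}(\mu_{T+1})$ by its value at the best point mass. Passing to the net adds at most $1$ to the comparator's total loss. By (6), Lemma 5 and the choices of $\alpha_i,\beta_i$,

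$$\mathbb E\,\mathrm R_T\le\bar r+\frac2T+\sum_{i=0}^L\frac{3\sqrt{r_{i-1}h_i}+2\delta_i}{\sqrt T}.$$

For $i\le I$, we have $r_{i-1}h_i\lesssim2^{i/2}\log K$. For $i=I+l>I$, we have $r_{i-1}h_i\lesssim l^22^{-l}2^{I/2}\log K$, provided $2^I\ge d/\log K$. Also $\sum_i\delta_i\le I+2$. Therefore, if $L=I$ or $2^I\ge d/\log K$,

$$\mathbb E\,\mathrm R_T\lesssim\bar r+2^{I/4}\varepsilon.\tag{11}$$

Round $2^I$ up to a power of two in each of the following choices.

- Take $2^I\approx N$ and $L=I$. Then $\bar r=0$, and (11) gives $N^{1/4}\varepsilon$.
- Take $2^I\approx1+d/\log K$ and $L=I+\lceil\log_2T\rceil$. Then $\bar r\le1/T$, and (11) gives $(1+d/\log K)^{1/4}\varepsilon$.
- If $\varepsilon\le1$, take $2^I\approx\varepsilon^{-4/3}$ and $L=I$. Then $\bar r\le\varepsilon^{2/3}$, and (11) gives $\varepsilon^{2/3}$.

Together with $\mathrm R_T\le1$, these prove the theorem. ∎

## VI. Gradient Budgets, Several Predictors and Data Streams

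Throughout this section $K=N$, as in [1].

### A. Limited gradient queries

Suppose the learner sees the losses only through queries. A query names a revealed round, a pair and a point of $\mathbb B$, and returns the value and a subgradient there. CoPU uses $N^2$ queries per round.

**Theorem 2.** *Assume AS1 and AS2, $d\ge N\log_2N$, and $\max\{N^5,T\}\le Q\le N^{N/100}$. The minimax regret with at most $Q$ queries per round is*

$$\Theta\Big(\min\{1,\varepsilon^{2/3}\}+\sqrt{\frac{\log N}{\log Q}}\Big).$$

*Proof.* For the upper bound, assume $\varepsilon\le1$. Take $L=I$, where $m=2^I$ is the largest power of two not exceeding $\min\{\varepsilon^{-4/3},\log Q/(5\log N)\}$. Computing $f_t$ requires queries only at the points $x_L$. Each query is determined by a list of at most $2m$ agents and their partners, so at most $2N^{4m}\le Q$ queries are needed. The bound follows from (11).

For the lower bound, use Section IV-B with $m=\lceil48\log_2Q/k\rceil$. The hypotheses force $N\ge500$ and give $32\le m\le N$. They also give $|V|\ge Q^3\ge2(Q+1)T$.

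Draw $v^*$ uniformly from $V$. In every round use (3) with $z(v^*)=0$ and $z(v)=r$ for all other $v$. Outside $C_{v^*}$, values and gradients agree with those of the instance $z\equiv r$.

Fix the learner's randomness and run it on $z\equiv r$. It queries or plays at most $(Q+1)T$ points. The caps are disjoint, so with probability at least $1/2$ none of these points lies in $C_{v^*}$. On that event the true run is identical, and (2) and the calculation in (4) give $\mathrm R_T\ge ar/384$.

The losses do not change with time, so $\mathrm R_T\ge0$ always. Thus $\mathbb E\,\mathrm R_T\gtrsim r\asymp\sqrt{\log N/\log Q}$.

Lemma 3 supplies the other term unless $N^{1/4}\varepsilon<\varepsilon^{2/3}$. In that case $\varepsilon^{2/3}<N^{-1/2}\le\sqrt{\log N/\log Q}$, so it is already covered. ∎

In particular, for large $N$ and $d$, polynomially many queries leave constant worst-case regret at every polynomial horizon.

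### B. Several predictors

Now let the learner choose $s$ parameters in $\mathbb B$ in each round, and assign each agent to one of them. The assignment may change with time. The comparator still uses a single parameter. Write $\mathrm R^*_{T,s}$ for the minimax regret.

**Theorem 3.** *Assume AS1 and AS2, $N\ge3$, $d\ge N\log_2N$ and $1\le s\le N$. If $T\le(N/s)^{3/2}\log N$, then $\mathrm R^*_{T,s}\asymp\min\{1,\varepsilon^{2/3}\}$. Moreover,*

$$\sup_{T\ge1}\frac{\mathrm R^*_{T,s}}{\sqrt{\log N/T}}\asymp\Big(\frac Ns\Big)^{1/4}.$$

*Proof.* Split the agents into $s$ nearly equal groups and apply Theorem 1 in each. For every $T$, this gives

$$\mathrm R^*_{T,s}\lesssim\min\{1,\varepsilon^{2/3},(N/s)^{1/4}\varepsilon\}.$$

It remains to prove the first lower bound, since the second follows by taking $T=\lfloor(N/s)^{3/2}\log N\rfloor$.

The condition on $T$ says $\varepsilon^{-4/3}\le N/s$. If $\varepsilon^{-4/3}$ is below any fixed constant, instance (5) gives regret $\Omega(1)$ for every $s$. Otherwise put

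$$m=\lfloor\varepsilon^{-4/3}/2\rfloor,\qquad r=m^{-1/2},\qquad n=\lceil m\log N\rceil.$$

We may assume that $m$, $n$ and $N$ exceed a large absolute constant. We have $sm\le N/2$, $rT\le8n$ and $n\le d$. Let $V$ be given by Lemma 1 with $\gamma=1/144$.

*Features.* Draw the $u^{(p,q)}$ independently from $\mathcal N(0,I_n/n)$. The Chernoff bound gives $\Pr(\chi_n^2\ge9n)\le e^{-2.9n}$. So, except with probability $2N^{2m}e^{-2.9n}\le2N^{-0.9}$, every feature has norm at most $3$ and every sum of $m$ features with distinct indices has norm at most $3\sqrt m$.

For a unit vector $v$, the Gaussian tail estimate and $n/m\le1+\log N$ give $\Pr(\langle u^{(p,q)},v\rangle\ge r)\ge N^{-2/3}$. Call $v$ *good* if every agent has a partner with this property. A fixed $v$ fails to be good with probability at most $Ne^{-N^{1/3}}$.

By Markov's inequality, we can fix features that satisfy the norm bounds and make at least half of $V$ good. Discard the other codewords. Then $|V|\ge e^{cn}$ for an absolute constant $0<c<1$.

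*Losses.* Let the $z_t(v)$ be independent Bernoulli variables with mean $\rho=cr/32$. Put $P_t=\operatorname{conv}(\{0\}\cup\{v:z_t(v)=0\})$ and

$$\ell_t^{(p,q)}(\theta)=\tfrac15\Big[\big(r-\langle u^{(p,q)},\theta\rangle\big)_++\operatorname{dist}(\theta,P_t)\Big].$$

AS1 and AS2 hold, and the predictor is again $(\theta,\langle u^{(p,q)},\theta\rangle)$.

*The comparator.* A codeword with $z_t(v)=0$ for all $t$ has zero loss with a suitable graph. The probability that there is no such codeword is at most

$$\exp\big(-|V|e^{-2\rho T}\big)\le\exp\big(-e^{cn/2}\big).$$

This is $o(r)$ as $n\to\infty$, since $r\ge n^{-1/2}$.

*Long parameters.* We claim that $\mathbb E\operatorname{dist}(\theta,P_t)\ge\rho/144$ whenever $1/6\le\|\theta\|\le1$. If $\langle v,\theta\rangle\le1/72$ for all $v\in V$, then every $x\in P_t$ satisfies

$$\|\theta-x\|\ge\langle\theta,\theta-x\rangle\ge1/72.$$

Otherwise some $v$ has $\langle v,\theta\rangle>1/72$. With probability $\rho$ we have $z_t(v)=1$. Then $\langle v,x\rangle\le1/144$ on $P_t$, so the distance is at least $1/144$.

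*Short parameters.* If $\|\theta\|<1/6$, then fewer than $m$ agents have $\max_q\langle u^{(p,q)},\theta\rangle\ge r/2$. Otherwise, summing $m$ such features would give $\sqrt m/2\le3\sqrt m\|\theta\|$.

Since $sm\le N/2$, in every round at least half of the agents either use a long parameter or have a hinge term of at least $r/2$. This also holds after aggregation, since a weighted average of inner products is at most their maximum. The learner's expected loss is thus at least $\frac1{10}\min\{r/2,\rho/144\}$, while the comparator's is $o(r)$. Hence $\mathbb E\,\mathrm R_T\gtrsim r\asymp\varepsilon^{2/3}$. ∎

### C. The autoregressive predictor

For clips of length one, the autoregressive model of [1] predicts the measurement $\mathbf x_{t+1}^{(p)}$ by $\Theta\mathbf x_t^{(p,q)}$, where

$$\mathbf x_t^{(p,q)}=\big[\mathbf x_t^{(p)},\ \mathbf x_t^{(q)}-\mathbf x_t^{(p)},\ \dots,\ (\mathbf x_t^{(q)}-\mathbf x_t^{(p)})^D\big].$$

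Powers are entrywise, and the parameter satisfies $\|\Theta\|_F\le1$. Here the features are constrained, and each target becomes the next input. The obstruction survives both restrictions.

**Theorem 4.** *For all $D,T\ge1$ and $N\ge34$, there are a random stream, of suitable dimension, and a fixed loss $\mathcal L(\hat{\mathbf x},\mathbf x)$, convex in $\hat{\mathbf x}$, such that AS1 and AS2 hold and every learner for this model has expected aggregated regret*

$$\Omega\big(\min\{T^{-1/3},\ N^{1/4}T^{-1/2}\}\big).$$

*Proof.* Let $m=\max\{32,\lfloor\min\{N-2,T^{2/3}\}\rfloor\}$. Take $r$, $V$ and $\psi_z$ from Section IV-B with $k=1$, and draw $z_0,\dots,z_T$ as in Lemma 2.

Give two agents the signs $\chi_p=+1$ and $\chi_p=-1$, and all others $\chi_p=0$. From the others, assign $\lfloor(N-2)/m\rfloor$ active agents to each coordinate of $\mathbb R^m$. Write $i(p)$ for the coordinate of agent $p$. For small $\kappa>0$, set

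$$\mathbf x_t^{(p)}=\kappa\chi_pe_1+\kappa^2\tau(p,z_{t-1})\,e_2\in\mathbb R^m,$$

where $\tau$ is an injective map into $[0,1]$. The inputs of round $t$ are independent of $z_t$, while the target determines $(p,z_t)$.

Let $\kappa'=\kappa+O_D(\kappa^2)$ be the largest possible norm of $\mathbf x_t^{(p,q)}$ for active $p$. If the target encodes $(p,z)$ with $p$ active, define

$$\mathcal L(\hat{\mathbf x},\mathbf x)=\tfrac13\big[2(r-y_{i(p)})_++\psi_z(y)\big],\qquad y=\hat{\mathbf x}/\kappa'.$$

Otherwise let the loss be zero. For active agents, all attainable predictions have $y\in\mathbb B$, so AS1 and AS2 hold. Outside $\mathbb B$, use any convex Lipschitz extension.

Let $\theta$ be the column of $\Theta$ that multiplies the first coordinate of the first-order difference. The aggregated prediction of an active agent has $y=c_p\theta+O_D(\kappa)$, where $c_p=\sum_qw^{(p,q)}\chi_q$. Ignoring the error changes the regret by $O_D(\kappa)$.

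Write $\theta=\|\theta\|\hat\theta$ with $\hat\theta$ a unit vector. Put $A_p=|c_p|\|\theta\|$ and $B_p=|\hat\theta_{i(p)}|/r$. For $A,B\ge0$,

$$2-A-B\le2(1-\sqrt{AB})\le2(1-AB)_+.$$

Three times the expected loss of agent $p$ is therefore at least

$$2r(1-A_pB_p)_++\frac r2A_p^2\ \ge\ r(2-A_p-B_p)+r\Big(A_p-\frac12\Big)=r\Big(\frac32-B_p\Big).$$

The average of $B_p$ over active agents is at most one, so the average of the right side is at least $r/2$.

The comparator takes $\theta=v\in V$, with all other columns zero. It joins each active $p$ to the agent whose sign is that of $v_{i(p)}$. The hinge vanishes, and $\psi_z$ is even. By (2), three times its loss is $r/2+(z_t(v)-r)/128$.

The active agents form a constant fraction of all agents. Lemma 2 thus gives regret $\Omega(\min\{m^{-1/2},m^{1/4}T^{-1/2}\})-O_D(\kappa)$. Choosing $\kappa$ small enough finishes the proof. ∎

The losses in Theorems 3 and 4 have kinks. Smoothing them changes the regret by an arbitrarily small amount.

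## VII. Conclusion

We have determined the minimax regret of learning a graph together with one shared predictor, under the convexity and boundedness assumptions of [1]. On the complete graph in high dimension, the rate is $(\log N/T)^{1/3}$ from $T\asymp\log N$ to $T\asymp N^{3/2}\log N$, and $N^{1/4}\sqrt{\log N/T}$ afterwards. Recovering $O(\sqrt{\log N/T})$ at all horizons requires a number of predictors proportional to the number of agents.

These results concern the worst-case guarantee of a single unit and do not bear on the experiments of [1]. We leave open the optimal rates for the squared loss and for stacked units.
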